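\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cost}{\operatorname{Cost}}

\begin{document}
\title{A Short Proof of the Polynomial Speedup\\
of the Multilevel Euler-Maruyama Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jacot's complexity theorem for the Multilevel
Euler-Maruyama (ML-EM) method: if approximating the drift of an SDE within
$\epsilon$ costs $\epsilon^{-\gamma}$ with $\gamma>2$, then the Euler-Maruyama
solution can be approximated within $\epsilon$ at cost $O(\epsilon^{-\gamma})$,
however small the step size. The original proof solves a coupled system of
recursions for the bias and the variance of the iterates. We replace this
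system by one induction on the error itself. The argument covers every
$\gamma>0$, does not need the approximators to be Lipschitz, and lowers the
prefactor from $18[L^{3}T^{3}+LT/2]$ to $18LT(1-e^{-2LT})$, where $L$ is the
Lipschitz constant of the drift and $T$ is the time horizon. We also correct
two slips in the original statement, in the formula for the top level and in
the power of the logarithm at $\gamma=2$, and show that both corrections are
necessary.
\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,song} produce a sample by integrating an SDE or ODE
whose drift is approximated by a neural network. Higher accuracy is paid for
twice, since it calls for both a larger network and more steps. Jacot
\cite{jacot} showed that the second expense can be avoided. His Multilevel
Euler-Maruyama (ML-EM) method keeps networks of many sizes and calls each of
them at random, the large ones only rarely. When a network of accuracy
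$\epsilon$ costs $\epsilon^{-\gamma}$ with $\gamma>2$, which he calls the
Harder than Monte Carlo regime, the whole run costs $O(\epsilon^{-\gamma})$.

The proof in \cite{jacot} centers the iterate $y_t$ at its mean $\E y_t$ and
follows the bias and the variance separately. Because the drift is nonlinear,
the variance feeds into the bias. That proof therefore derives two recursions,
solves the first, inserts the solution into the second, solves the second, and
recombines the results. Our observation is that $\E y_t$ is not needed. It is
enough to center the randomness of the current step. Pythagoras' theorem then
gives a closed inequality for the root mean square error, and this inequality
has an explicit upper solution.

The ingredients are classical. The drift estimate in ML-EM is a randomized
form \cite{mcleish,rhee} of Multilevel Monte Carlo \cite{giles}, and we bound
its cost by the same geometric sum as \cite{jacot}. Paing and Jacot
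\cite{paing} study the bias, variance and cost of such estimates for convex
optimization, and their cost already has a squared logarithm at $\gamma=2$.
The orthogonality of a centered one-step error to the past underlies
Milstein's mean-square convergence theorem \cite{milstein}. The closest
argument we know is that of Dalalyan and Karagulyan \cite[Lemma 1]{dk} for
Langevin sampling with inaccurate gradients. They use a recursion of the same
shape as ours, $u_{j+1}^2\le(au_j+b)^2+v$, in the contracting case $a<1$. Here
$a>1$, and we solve the recursion directly. Our proof invokes none of these
results.

\subsection{Error Scaling Analysis}

The following heuristic explains the rate and is not part of the proof. We
ignore all dependence on the horizon and on the Lipschitz constant.

\textbf{Systematic error:} An error $\delta$ in the drift, repeated over
$1/\eta$ steps of size $\eta$, moves the endpoint by about $\delta$. The best
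network must therefore have accuracy of order $\epsilon$.

\textbf{Random error:} Centered drift errors of variance $V$ add in squares,
and move the endpoint by only about $\sqrt{\eta V}$. We can therefore afford
$V\sim\epsilon^2/\eta$.

For $\gamma>2$, a multilevel estimate with this accuracy and variance costs
about $\epsilon^{2-\gamma}/V\sim\eta\epsilon^{-\gamma}$ per step, and $\eta$
cancels when we sum over the steps.

\section{Setup}

We work in the setting of \cite{jacot}. The equation is
\[
dx_t=f_t(x_t)\,dt+\sigma_t\,dW_t
\]
in Euclidean space, where $\sigma_t=0$ is allowed. Fix constants
$c,\gamma,L>0$.

\begin{assumption}[Scaling law]\label{as:scaling}
For each integer $k$ and each $t\in[0,T]$ we are given an approximator
$f_t^k$ with
\[
\|f_t-f_t^k\|_\infty\le2^{-k},\qquad \Cost(f_t^k)\le(c2^k)^\gamma .
\]
\end{assumption}

Put $k_{\min}=-\lfloor\log_2c\rfloor$, the least $k$ with $c2^k\ge1$. We keep
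the convention of \cite{jacot} that an approximator of cost below $1$ is the
zero function. Thus $f_t^k=0$ for $k<k_{\min}$.

\textbf{Euler-Maruyama Method:} Given a step size $\eta>0$, the path to be
approximated is the discretization with the exact drift,
\begin{equation}\label{eq:em}
x^{(\eta)}_{t+\eta}=x^{(\eta)}_t+\eta f_t(x^{(\eta)}_t)
+\sqrt\eta\,\sigma_tZ_t ,
\end{equation}
where the $Z_t$ are independent standard Gaussian vectors.

\section{Multilevel Euler-Maruyama}

ML-EM starts from $y_0=x_0^{(\eta)}$, uses the same $Z_t$, and iterates
\begin{equation}\label{eq:mlem}
y_{t+\eta}=y_t+\eta\sum_{k=k_{\min}}^{k_{\max}}\frac{B_t^k}{p_k}
\left[f_t^k(y_t)-f_t^{k-1}(y_t)\right]+\sqrt\eta\,\sigma_tZ_t .
\end{equation}
The variables $B_t^k\sim\mathrm{Bernoulli}(p_k)$ are independent of one
another, and jointly independent of the starting point and the Gaussian noise.
As in \cite{jacot}, the expected cost is $\sum_{t,k}p_k\Cost(f_t^k)$, summed
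over all steps and levels. (Charging also for $f_t^{k-1}$ would multiply the
bounds below by $1+2^{-\gamma}$.)

\begin{assumption}\label{as:lip}
Each $f_t$ is $L$-Lipschitz.
\end{assumption}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:scaling} and \ref{as:lip} hold. Let
$\eta,\epsilon>0$, let $T=n\eta$ for an integer $n\ge1$, and set
\[
r=\frac{ce^{L(T+\eta)}}{L\epsilon},\qquad
k_{\max}=-\left\lfloor\log_2\left(\frac L2e^{-L(T+\eta)}\epsilon\right)
\right\rfloor .
\]
There is a constant $C$ such that ML-EM with
$p_k=\min\{C2^{-(1+\frac\gamma2)k},1\}$ satisfies
$\E\|x_T^{(\eta)}-y_T\|^2\le\epsilon^2$ and has expected cost at most
\begin{equation}\label{eq:bound}
18LT\left(1-e^{-2LT}\right)E_\gamma(r)\;\le\;
18\left[L^3T^3+\frac{LT}2\right]E_\gamma(r),
\end{equation}
where
\[
E_\gamma(r)=\begin{cases}
\dfrac{1}{(1-2^{\frac\gamma2-1})^2}\,r^2 & \gamma<2,\\[2ex]
r^2(3+\log_2r)^2 & \gamma=2,\\[1ex]
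\dfrac{2^{3(\gamma-2)}}{(2^{\frac\gamma2-1}-1)^2}\,r^\gamma & \gamma>2.
\end{cases}
\]
\end{thm}

The complete proof, with an explicit $C$, is in Appendix \ref{app:proof}.

\textbf{Relation to the original statement:} With the right-hand side of
\eqref{eq:bound}, this is Theorem 1 of \cite{jacot}, with the same algorithm
and constants, up to two corrections. First, the statement there has
$\frac2Le^{L(T+\eta)}\epsilon$ inside the formula for $k_{\max}$, whereas its
proof uses the value above. Second, it has
$E_2(r)=r^2(3+\log_2r)$, because a square is lost in the last display of the
proof. Appendix \ref{app:example} shows that the theorem is false if either
correction is omitted.

\textbf{Smaller prefactor:} The term $L^3T^3$ in \cite{jacot} arises when the
variance is passed through the bias recursion. Our proof has no such step, and
the prefactor on the left of \eqref{eq:bound} is at most
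$\min\{18LT,\,36L^2T^2\}$.

\textbf{Weaker assumptions:} The original theorem also asks that every
$f_t^k$ be $L$-Lipschitz, and its proof uses this to propagate the variance of
$y_t$. We only need the true drift to be Lipschitz. The law of the $Z_t$ plays
no role either, so, as in \cite{jacot}, the error bound holds for each fixed
realization of the Gaussian noise.

\section{Conclusion}

The ML-EM guarantee follows from one orthogonal decomposition, one induction
and one geometric sum. Following the error directly removes the coupled bias
and variance recursions. With them go the Lipschitz assumption on the networks
and the cubic term in the cost.

\appendix

\section{Necessity of the two corrections}\label{app:example}

This appendix is not used in the proof of Theorem \ref{thm:main}.

\begin{example}
In dimension one, take $c=L=T=1$ and $\eta=\epsilon^2=1/n$ with $n\ge2$. Let
$f_t\equiv1$. Let $f_t^k\equiv0$ for $k<0$, and for $k\ge0$ let
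$f_t^k\equiv1+(-2)^{-k}$, implemented at cost $2^{\gamma k}$. All assumptions
of \cite{jacot} hold, since they do not ask for the cheapest approximators.

Suppose that ML-EM reaches mean square error at most $\epsilon^2$ with some
top level $K$ and some probabilities $p_k\in(0,1]$. Then $K\ge0$, as otherwise
the error equals $1$. The $n$ drift estimates are independent with mean
$1+(-2)^{-K}$, and $|f_t^k-f_t^{k-1}|\ge2^{-k}$ for $k\ge0$. Hence
\[
\epsilon^2\ \ge\ \E|x^{(\eta)}_1-y_1|^2\ \ge\
4^{-K}+\eta\sum_{k=0}^K\left(\frac1{p_k}-1\right)4^{-k}.
\]
It follows that $2^{-K}\le\epsilon$ and
$\sum_{k=0}^K4^{-k}/p_k\le1+\frac43<3$.

\textbf{The top level:} The printed value
$K=-\lfloor\log_2(2e^{1+\eta}\epsilon)\rfloor$ has
$2^{-K}>e^{1+\eta}\epsilon>\epsilon$. With this value, no choice of
probabilities reaches the required accuracy.

\textbf{The logarithm:} For $\gamma=2$, the Cauchy-Schwarz inequality bounds
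the expected cost from below:
\[
\frac1\eta\sum_{k=0}^Kp_k4^k\ \ge\
\frac{(K+1)^2}{\eta\sum_{k=0}^K4^{-k}/p_k}\ \ge\
\frac{\log_2^2(1/\epsilon)}{3\epsilon^2}.
\]
The printed bound is $27r^2(3+\log_2r)$ with $r\le e^2/\epsilon$, which is
$O(\epsilon^{-2}\log(1/\epsilon))$. For large $n$ it therefore fails, whatever
top level and probabilities are chosen.
\end{example}

\section{Proofs}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $x_t$ for $x_t^{(\eta)}$. All sums over $k$ run from $k_{\min}$ to
$k_{\max}$. Set
\[
\rho=\frac\epsilon2e^{-L(T+\eta)}=\frac c{2Lr},\qquad
\kappa=1-e^{-2LT},\qquad m_k=c2^k,\qquad
S=\sum_km_k^{\frac\gamma2-1}.
\]
The definitions of $k_{\min}$ and $k_{\max}$ give $2^{-k_{\max}}\le L\rho$,
and $1\le m_k<4r$ at every level in use. We choose
\[
p_k=\min\{\lambda m_k^{-1-\frac\gamma2},1\},\qquad
\lambda=18\kappa\eta Lr^2S,
\]
that is, $C=\lambda c^{-1-\gamma/2}$. (If $k_{\max}<k_{\min}$, then $C$ is
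irrelevant, the cost is zero and $f_t^{k_{\max}}=0$. The error estimate below
then applies with the sum in \eqref{eq:split} absent.)

\medskip
\textbf{One step.} Let $\Delta_t^k=f_t^k(y_t)-f_t^{k-1}(y_t)$. These
differences sum to $f_t^{k_{\max}}(y_t)$, and
$\|\Delta_t^k\|\le2^{-k}+2^{1-k}=3c/m_k$. Subtracting \eqref{eq:em} from
\eqref{eq:mlem} gives
\begin{equation}\label{eq:split}
y_{t+\eta}-x_{t+\eta}
=\Big[y_t-x_t+\eta\big(f_t^{k_{\max}}(y_t)-f_t(x_t)\big)\Big]
+\eta\sum_k\Big(\frac{B_t^k}{p_k}-1\Big)\Delta_t^k .
\end{equation}
Since $f_t^{k_{\max}}$ is within $L\rho$ of the $L$-Lipschitz function $f_t$,
the bracket has norm at most $(1+\eta L)\|y_t-x_t\|+\eta L\rho$. Given
$(x_t,y_t)$, the coefficients $B_t^k/p_k-1$ are independent and centered, with
variance $1/p_k-1\le m_k^{1+\gamma/2}/\lambda$ (also when $p_k=1$). So all the
terms on the right of \eqref{eq:split} are orthogonal in $L^2$, and those
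after the bracket have total mean square at most
\[
\eta^2\sum_k\frac{m_k^{1+\gamma/2}}{\lambda}\cdot\frac{9c^2}{m_k^2}
=\frac{9\eta^2c^2S}\lambda=\frac{2\eta L\rho^2}\kappa .
\]
Put $u_j=\rho^{-1}(\E\|y_{j\eta}-x_{j\eta}\|^2)^{1/2}$ and $a=e^{L\eta}$. By
Pythagoras' theorem and the triangle inequality in $L^2$,
\begin{equation}\label{eq:rec}
u_{j+1}^2\le\big((1+\eta L)u_j+\eta L\big)^2+\frac{2\eta L}\kappa
\le(au_j+a-1)^2+\frac{a^2-1}\kappa .
\end{equation}

\medskip
\textbf{Induction.} We claim that
\[
u_j\le a^j-1+\sqrt{(a^{2j}-1)/\kappa}\qquad(0\le j\le n).
\]
This holds for $j=0$, since $u_0=0$. If it holds for $j<n$, then
\[
au_j+a-1\le(a^{j+1}-1)+\sqrt{(a^{2j+2}-a^2)/\kappa}.
\]
Insert this into \eqref{eq:rec}. The inequality
$\sqrt{(A+B)^2+D}\le A+\sqrt{B^2+D}$ for $A,B,D\ge0$, which is checked by
squaring, gives the claim for $j+1$. At $j=n$ we have $a^n=e^{LT}$ and
$a^{2n}-1=\kappa e^{2LT}$, so
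\[
\big(\E\|y_T-x_T\|^2\big)^{1/2}=\rho u_n\le2\rho e^{LT}\le\epsilon .
\]

\medskip
\textbf{Cost.} The expected cost is at most
\[
n\sum_kp_km_k^\gamma\le n\lambda S=18\kappa LT\,(rS)^2 .
\]
The sum $S$ is geometric with ratio $\theta=2^{\gamma/2-1}$, and its levels
satisfy $1\le m_k<4r$.
\begin{itemize}
\item If $\gamma<2$, its first term is at most $1$, so $S\le1/(1-\theta)$.
\item If $\gamma=2$, it counts the levels, so
$S\le1+\log_2(4r)=3+\log_2r$.
\item If $\gamma>2$, its last term is at most
$(4r)^{\gamma/2-1}=\theta^2r^{\gamma/2-1}$, so
$S\le\theta^3r^{\gamma/2-1}/(\theta-1)$.
\end{itemize}
In each case $(rS)^2\le E_\gamma(r)$, which gives the left-hand side of
\eqref{eq:bound}. The inequality in \eqref{eq:bound} follows from
$1-e^{-2s}\le s^2+\frac12$ at $s=LT$. This is clear for $s\ge1$, and for
$0<s<1$ it holds because $s^2+e^{-2s}\ge s^2+(1-s)^2\ge\frac12$.
\end{proof}

\end{document}
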